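\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Eval}{\mathsf{Eval}}

\title{The Complexity of Dynamic Portfolio Choice\\ with Adapted Sequential Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

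\begin{document}
\maketitle

\begin{abstract}
A generator of time series is \emph{adapted} if it can continue any given history without looking ahead. Sequential diffusion models are designed with this property so that they can serve as simulators for dynamic decisions, with mean--variance portfolio choice as the leading example. How much simulation such a decision requires has remained unclear. For high-dimensional, path-dependent dynamics, the standard guarantee comes from scenario trees and is exponential in the horizon $H$.

We determine this cost up to constant factors in the exponent. Suppose that attainable squared Sharpe ratios are at most $\kappa-1$, and that $\kappa$ and a moment parameter are at most polynomial in $H$. Then an $\eps$-optimal trade can be computed with $H^{O(\log\kappa+\log\log(1/\eps))}\eps^{-O(1)}$ generator calls, whatever the dimension and memory of the state. A lower bound of the same form holds with a single risky asset, so no black-box method is polynomial in both $H$ and $1/\eps$. The upper bound rests on a global law: each step of policy iteration squares the relative optimality gap, at every horizon. We also treat constrained power utility, linear--quadratic control with arbitrary random coefficients, and the passage from a learned generator to the true market.
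\end{abstract}

\section{Introduction}

Generative models of time series are increasingly used to make decisions: one fits a model to data and then optimizes a strategy against it. Cao, Chen, Han and Xu \cite{CCHX} argue that a model used in this way must respect the flow of information. Their sequential diffusion model, \textsc{AD-Seq}, draws the next observation conditionally on any history. They bound its error in total variation and use its samples to train mean--variance strategies. That last step is supported by experiments only.

Even a perfect generator leaves a difficult problem. Today's optimal position hedges against changes in future investment opportunities, so it depends on the optimal positions at all later histories. A neural generator need not have a low-dimensional Markov state on which dynamic programming could be run. Scenario trees need no such state, but their size grows exponentially with the number of trading dates \cite{SN,Shapiro}. We therefore ask:
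\begin{center}
\emph{How many calls to an adapted generator does it take to trade optimally,\\ when nothing is assumed about the dimension or the memory of the state?}
\end{center}
Let $\kappa-1$ bound the squared Sharpe ratios available in the market. For the mean--variance problem with horizon $H$ and relative accuracy $\eps$, in the range stated in Corollary~\ref{cor:main}, the answer is
\[
H^{\Theta(\log\kappa+\log\log(1/\eps))}\;\eps^{-\Theta(1)}.
\]
For example, with Sharpe ratios at most one and $\eps=1/H$, the cost is $H^{\Theta(\log\log H)}$.

\paragraph{Our work and contributions.} We prove three groups of results.

{\bf (i) A squaring law and an algorithm.}
One step of policy iteration turns a relative optimality gap $\eta$ into a gap of at most $\eta^2$ (Theorem~\ref{thm:square}). This holds from any starting rule, with constant one, for every horizon and number of assets. Nested simulation therefore needs depth only $O(\log\kappa+\log\log(1/\eps))$, which gives the upper bound (Theorem~\ref{thm:upper}).

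{\bf (ii) A matching lower bound.}
We construct one-asset markets in which it is hard to tell whether changes in investment opportunities can be hedged. Stacking them shows that every algorithm pays the stated cost, both to make its first trade and to estimate the optimal value (Theorem~\ref{thm:lower}). A source of independent whole paths needs $2^{\Omega(H)}$ samples (Proposition~\ref{prop:static}), which quantifies the benefit of adaptedness.

{\bf (iii) Learned generators and other objectives.}
A total variation guarantee for the generator yields a guarantee in the true market, with no further dependence on $H$ (Proposition~\ref{prop:transfer}). For power utility with convex portfolio constraints, the exponent of $H$ is again of order $\log\log(1/\eps)$ for fixed $\kappa$ (Theorem~\ref{thm:power}). Linear--quadratic control in any dimension, which allows quadratic transaction costs, has quasi-polynomial cost (Theorem~\ref{thm:lq}).

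These are worst-case results. Our constants are large, and we make no claim of practical speed. The mean--variance theorems concern the classical unconstrained problem. Bounds on portfolio weights, as written in \cite[Section 5.2]{CCHX}, are covered only for power utility.

\paragraph{Related literature.}
Generative simulators are used for portfolio choice in \cite{CCHX,ABY,GY}. The structure of the mean--variance problem is well understood \cite{Schweizer,LiNg,CK}. The established Monte Carlo methods require a complete market \cite{DGR} or a good regression basis \cite{BGSS}.

Several works avoid such requirements. Sparse sampling \cite{KMN} is exponential in the horizon. The multilevel method of \cite{BJKK} is polynomial for finite action sets and a fixed discount factor. Closest in spirit, Chen and Goldberg \cite{CG} solve general optimal stopping in time polynomial in the horizon at each fixed accuracy, using nesting depth of order $1/\eps$. Zhang and Jaillet \cite{ZJ} and Cetin, Chen and Goldberg \cite{CCG} run gradient methods recursively on the scenario tree, spending one level of nesting per gradient step. We know of no earlier matching bounds for dynamic portfolio choice.

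Our tools have classical sources. Policy iteration is Newton's method, and its quadratic convergence with problem-dependent constants is well known \cite{Kleinman,Hewer,PB}. It is implemented by nested simulation in \cite{KS}. The new point is the global bound with a universal constant, which we prove by the Bellman function method of harmonic analysis \cite{NTV}. We also use particle splitting \cite{KH}, Rademacher--Menshov chaining, and the composition argument behind conflict complexity \cite{GLSS}.

\paragraph{Notations.}
We write $[M]=\{1,\dots,M\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\preceq$ is the semidefinite order. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. Throughout, $\kappa\ge2$, $\eps\in(0,1/4]$, and
\[
\ell=\log\kappa+\log\log(1/\eps)\ge1 .
\]

\section{Problem Setup}

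\paragraph{Preliminaries on adapted generators.}
A \emph{market} is a process $X^1,\dots,X^H$ in a standard Borel space, specified by the law of $X^{h+1}$ given each history $\bx=(x^1,\dots,x^h)$. A subscript $h$ marks a function of the history of length $h$, and $\E_h$ is the expectation over continuations of that history. Relations between such functions are meant to hold at every history. The discounted excess returns of $d$ risky assets over period $h$ form a known function $R_h\in\R^d$.

One \emph{call} to the generator takes a history and returns an independent draw of the next state, together with its return. For \textsc{AD-Seq}, a call is one run of the conditional reverse diffusion. The \emph{cost} of an algorithm counts calls, arithmetic operations and uniform random numbers. Our lower bounds count calls only.

\paragraph{Mean--variance portfolio choice.}
A \emph{strategy} chooses square-integrable positions $u_h\in\R^d$ from the history and from private randomness independent of the market. Its gain is $Y=\sum_{h<H}u_h^\top R_{h+1}$. The mean--variance problem is to minimize ${\rm Var}(Y)$ subject to $\E Y=z$. As recalled below, it is solved for all $z$ at once by minimizing the loss $\E(1-Y)^2$.

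Let $W_h=1-\sum_{i<h}u_i^\top R_{i+1}$ be the shortfall. If $u_h=-W_h\theta$, then $W_{h+1}=W_hG(\theta)$, where
\[
G(\theta)=1+\theta^\top R_{h+1}.
\]
The \emph{opportunity process} \cite{CK} is defined by
\begin{equation}\label{eq:bellman}
L_H=1,\qquad L_h=\inf_{\theta\in\R^d}\E_h\big[L_{h+1}G(\theta)^2\big]\le1 .
\end{equation}

\begin{assumption}[Bounded Sharpe ratios]\label{ass:sharpe}
$L_h\ge1/\kappa$ for all $h$.
\end{assumption}

\begin{assumption}[Moments]\label{ass:moments}
$\E_h[R_{h+1}R_{h+1}^\top]\succeq I$ and $\E_h\|R_{h+1}\|^4\le\Lambda^2$ for all $h<H$.
\end{assumption}

By the next proposition, Assumption~\ref{ass:sharpe} says that no strategy, started at any history, has squared Sharpe ratio above $\kappa-1$. This is a good-deal bound in the sense of \cite{CS}. In Assumption~\ref{ass:moments}, the identity matrix fixes the units of the positions, and these units may depend on the history. Note that $d\le\Lambda$. Under both assumptions, the infimum in \eqref{eq:bellman} is attained at a unique $\theta^\star_h$.

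\begin{proposition}[Classical reduction]\label{prop:classical}
The gain $Y^\star$ of the strategy $u_h=-W_h\theta_h^\star$ satisfies $\E(1-Y^\star)=L_0$, and every gain $Y$ satisfies
\begin{equation}\label{eq:pyth}
\E(1-Y)^2=L_0+\E(Y-Y^\star)^2 .
\end{equation}
The largest squared Sharpe ratio is $1/L_0-1$. If $L_0<1$, the mean--variance problem is solved by $zY^\star/(1-L_0)$. The same statements hold from any history.
\end{proposition}

\begin{proof}
We have $\E_h[L_{h+1}(w-u^\top R_{h+1})^2]\ge L_hw^2$, with equality at $u=-w\theta_h^\star$. Hence $Y^\star$ attains the minimal loss $L_0$, and so it is the orthogonal projection of $1$ onto the linear space of gains. This gives \eqref{eq:pyth} and $\E Y=\E[YY^\star]$. In particular, $\E Y^\star=\E(Y^\star)^2=1-L_0$. The remaining claims follow from Cauchy--Schwarz, which gives $(\E Y)^2\le(1-L_0)\E Y^2$ with equality for multiples of $Y^\star$.
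\end{proof}

We call a strategy \emph{$\eps$-optimal} if $\E(1-Y)^2\le(1+\eps)L_0$. Its gain is then within $\sqrt\eps$ of $Y^\star$ in $L^2$. Its Sharpe ratio $S$ satisfies $1+S^2\ge1/((1+\eps)L_0)$, because $\min_a\E(1-aY)^2=1/(1+S^2)$.

\section{Algorithm design and squaring property}

A \emph{rule} $\pi$ assigns to each history a distribution of $\theta$, supported in a fixed bounded set. At each date the investor draws a fresh $\theta$ and holds $-W_h\theta$. The resulting loss per unit of squared shortfall is given by
\[
L^\pi_H=1,\qquad L_h^\pi=\E_{\theta\sim\pi}f_h^\pi(\theta),\qquad
f_h^\pi(\theta)=\E_h\big[L^\pi_{h+1}G(\theta)^2\big].
\]
Clearly $L^\pi\ge L$. The \emph{gap} of $\pi$ is $\eta(\pi)=\sup(1-L_h/L_h^\pi)<1$, where the supremum is over all histories. The rule $\pi_0$ that never trades has gap at most $1-1/\kappa$.

\paragraph{Policy iteration by simulation.}
A rule $\pi'$ is \emph{$\delta$-greedy} for $\pi$ if
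\[
\E_{\theta\sim\pi'}f_h^\pi(\theta)\le(1+\delta)\min f_h^\pi\qquad\text{at every history.}
\]
Algorithm~\ref{alg} defines rules $\pi_j$, each nearly greedy for the previous one: $\pi_j$ is the law of the output of $\Act_j$. No rule is ever stored. The procedure $\Eval_j$ estimates $L^{\pi_j}$, and $\Act_j$ minimizes $f^{\pi_{j-1}}_h$ by stochastic gradient descent. The parameters $n_j$ and $\Gamma$ are set in \eqref{eq:params}.

\begin{algorithm}[ht]
\caption{Nested policy iteration (every invocation uses fresh randomness)}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Procedure} $\Act_j(\bx)$: if $j=0$, return $0$. Otherwise set $\theta_1=0$.
\FOR{$i=1,\dots,n_j$}
\STATE Call the generator at $\bx$, obtaining an extended history $\bx'$ and a return $R$.
\STATE Set $D=2\,\Eval_{j-1}(\bx')\,(1+\theta_i^\top R)R$.
\STATE Let $\theta_{i+1}$ be the projection of $\theta_i-\kappa D/(\Gamma\sqrt{n_j})$ onto $\{\|\theta\|\le\kappa\}$.
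\ENDFOR
\STATE Return the average of $\theta_1,\dots,\theta_{n_j}$.
\medskip
\STATE {\bf Procedure} $\Eval_j(\bx)$: if $\bx$ has length $H$, return $1$.
\STATE Set $\theta=\Act_j(\bx)$. Call the generator at $\bx$, obtaining $\bx'$ and $R$.
\STATE Set $\nu=\lfloor(1+\theta^\top R)^2+U\rfloor$, with $U$ uniform on $[0,1)$.
\STATE Return the sum of $\nu$ independent runs of $\Eval_j(\bx')$.
\end{algorithmic}
\end{algorithm}

\paragraph{Squaring property.}
Each level multiplies the cost by a polynomial factor, so the number of levels is decisive.

\begin{theorem}[Squaring law]\label{thm:square}
Under Assumptions~\ref{ass:sharpe} and~\ref{ass:moments}, if $\pi'$ is $\delta$-greedy for $\pi$, then
\[
\eta(\pi')\le\eta(\pi)^2+3H\sqrt\delta .
\]
In particular, $j$ exact steps from $\pi_0$ give a gap of at most $(1-1/\kappa)^{2^j}$.
\end{theorem}

For small $\eta$, a greedy decision loses $O(\eta^2)$ at a single date, and summing over dates would give $H\eta^2$. The proof removes the factor $H$ by finding a function of $L$ and $L^\pi$ that pays for all these losses at once.

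\begin{proof}
Let $K=1/(1-\eta(\pi))$ and $\rho_h=L_h^\pi/L_h\in[1,K]$. The function $\psi(r)=2Kr-r^2$ increases on $[0,K]$. Put
\[
\Phi_h=L_h\psi(\rho_h)=(2K-\rho_h)L_h^\pi .
\]
Fix a history of length $h<H$. Let $\hat\theta$ minimize $f_h^\pi$, with minimum $\hat f\le L_h^\pi$, and write $\hat G=G(\hat\theta)$ and $G^\star=G(\theta_h^\star)$. The first-order condition is
\begin{equation}\label{eq:foc}
\E_h\big[L^\pi_{h+1}\hat G\,(G(\theta)-\hat G)\big]=0\qquad\text{for all }\theta .
\end{equation}
Taking $\theta=\theta_h^\star$ and applying Cauchy--Schwarz,
\[
\hat f^2=\big(\E_h[L_{h+1}\rho_{h+1}\hat GG^\star]\big)^2\le L_h\,\E_h\big[L_{h+1}\rho_{h+1}^2\hat G^2\big].
\]
Consequently,
\begin{equation}\label{eq:super}
\E_h[\Phi_{h+1}\hat G^2]\le2K\hat f-\hat f^2/L_h=L_h\psi(\hat f/L_h)\le\Phi_h .
\end{equation}

Now draw $\theta\sim\pi'$. By \eqref{eq:foc}, $f_h^\pi(\theta)-\hat f=\E_h[L^\pi_{h+1}(G(\theta)-\hat G)^2]$. Since $KL^\pi\le\Phi\le2KL^\pi$, we get
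\[
\E_\theta\E_h\big[\Phi_{h+1}(G(\theta)-\hat G)^2\big]\le2K\delta\hat f\le2\delta\Phi_h .
\]
Minkowski's inequality and \eqref{eq:super} then give
\[
\E_\theta\E_h[\Phi_{h+1}G(\theta)^2]\le(1+\sqrt{2\delta})^2\Phi_h\le e^{3\sqrt\delta}\Phi_h .
\]
As $\Phi_H=\psi(1)$, backward induction yields $\psi(1)L_h^{\pi'}\le e^{3H\sqrt\delta}\Phi_h\le e^{3H\sqrt\delta}\psi(K)L_h$. Finally, $\psi(1)/\psi(K)=(2K-1)/K^2=1-\eta(\pi)^2$. Thus $1-\eta(\pi')\ge e^{-3H\sqrt\delta}(1-\eta(\pi)^2)$, which implies the claim.
\end{proof}

\section{Simulation Complexity Theory}\label{sec:main}

We consider two tasks. \emph{Trading} means implementing an $\eps$-optimal strategy, with cost measured per decision. \emph{Valuation} means estimating $L_0$ to relative error $\eps$ with probability at least $3/4$. Sections~\ref{sec:upper} and~\ref{sec:lower} determine the cost of both tasks, and the remaining subsections extend the result.

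\subsection{Upper Bound}\label{sec:upper}

The loss along one path is a product of $H$ factors, and its variance can be exponentially large. The branching in $\Eval_j$ prevents this. We state the required estimate for matrices, for later use, and prove it in Appendix~\ref{app}.

\begin{lemma}[Splitting]\label{lem:split}
Suppose that from each state $\xi$ at a time $h\le H$ one can draw a triple $(p,g,\xi')$. Here $p\succeq0$ is a matrix, $g\ge0$ is a number that vanishes if $h=H$, and $\xi'$ is a state at time $h+1$. Let $v(\xi)=\E[p+g\,v(\xi')]$, and assume that at all states
\[
\tr p\le N,\qquad \E g^2\le N,\qquad 1/N\le\tr v\le N .
\]
Define $\hat v(\xi)$ recursively as $p$ plus the sum of $\lfloor g+U\rfloor$ independent copies of $\hat v(\xi')$, with $U$ uniform on $[0,1)$. Then $\E\hat v=v$ and $\E(\tr\hat v)^2\le6HN^5$. If one invocation, without its recursive calls, has expected cost at most $T$ at every state, then $\hat v$ has expected cost at most $2HN^2T$.
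\end{lemma}

We also use the standard guarantee for projected stochastic gradient descent \cite[Section 2.2]{NJLS}. Let $f$ be convex on a closed convex set that contains $0$ and lies in the ball of radius $r$ about $0$. Suppose that the gradient estimates are unbiased, with second moment at most $\Gamma^2$. Start at $0$ and use the step size $r/(\Gamma\sqrt n)$. Then the average $\bar\theta$ of $n$ iterates satisfies
\begin{equation}\label{eq:sgd}
\E f(\bar\theta)-\min f\le r\Gamma/\sqrt n .
\end{equation}

In Algorithm~\ref{alg}, take $N=16\kappa^4\Lambda^2$ and
\begin{equation}\label{eq:params}
\Gamma=5\sqrt HN^3,\qquad \eta_j=(1-1/\kappa)^{(3/2)^j},\qquad
\delta_j=\Big(\frac{\eta_j}{6H\kappa}\Big)^2,\qquad n_j=\Big\lceil\frac{\kappa^4\Gamma^2}{\delta_j^2}\Big\rceil .
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{ass:sharpe} and~\ref{ass:moments} hold, and let $k$ be the first index with $\eta_k\le\eps/2$. Then $L^{\pi_k}\le(1+\eps)L$ at every history. Both trading, at any history, and valuation have expected cost at most
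\[
(H\kappa\Lambda)^{C\ell}\,\eps^{-20}.
\]
\end{theorem}

The state space does not appear in this bound. No Markov property, mixing, smoothness or market completeness is used.

\begin{proof}
We show by induction that $\eta(\pi_j)\le\eta_j$. This holds for $j=0$. Assume it for $\pi=\pi_{j-1}$, so that $1/\kappa\le L^\pi\le\kappa$.

For $\|\theta\|\le\kappa$ we have $\E_hG(\theta)^4\le8(1+\kappa^4\Lambda^2)\le N$. Apply Lemma~\ref{lem:split} with $(p,g)=(0,G(\theta)^2)$ before time $H$ and $(p,g)=(1,0)$ at time $H$. It shows that $\Eval_{j-1}$ is unbiased for $L^\pi$. Hence $D$ is an unbiased gradient of $f_h^\pi$, and
\[
\E\|D\|^2\le24HN^5\,\E_h\big[G(\theta_i)^2\|R_{h+1}\|^2\big]\le24HN^5\sqrt N\Lambda\le\Gamma^2 .
\]
The minimizer $\hat\theta$ lies in the ball of radius $\kappa$, because \eqref{eq:foc} gives
\[
\|\hat\theta\|^2/\kappa\le\E_h\big[L^\pi_{h+1}(\hat\theta^\top R_{h+1})^2\big]=f_h^\pi(0)-\hat f\le\kappa .
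\]
By \eqref{eq:sgd}, the expected excess of the output of $\Act_j$ is at most $\delta_j/\kappa\le\delta_j\hat f$. So $\pi_j$ is $\delta_j$-greedy, and Theorem~\ref{thm:square} gives
\[
\eta(\pi_j)\le\eta_{j-1}^2+\frac{\eta_j}{2\kappa}=\eta_j\Big(\sqrt{\eta_{j-1}}+\frac1{2\kappa}\Big)\le\eta_j .
\]
This completes the induction, and $L^{\pi_k}\le L/(1-\eps/2)\le(1+\eps)L$.

Let $T_j\ge1$ bound the expected cost of $\Act_j$ over all histories. By Lemma~\ref{lem:split} and \eqref{eq:params}, we may take $T_j=(H\kappa\Lambda)^C\eta_j^{-4}T_{j-1}$. Moreover, $k\le C\ell$ and $\prod_{j\le k}\eta_j^{-4}\le\eta_k^{-12}\le(2/\eps)^{18}$. This proves the bound for trading. For valuation, use accuracy $\eps/2$, average $CHN^5\kappa^2\eps^{-2}$ runs of $\Eval_k$, and apply Chebyshev's inequality.
\end{proof}

\subsection{Lower Bound}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C,\eps_0>0$ with the following property. Let $\eps\le\eps_0$ and $H\ge C\ell^2$. Suppose that a randomized algorithm performs valuation, or trading, on all one-asset markets with returns in $\{\pm1\}$ that satisfy Assumption~\ref{ass:sharpe}. Then on one such market its expected number of calls is at least
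\[
c\,H^{c\ell}\,\eps^{-1/8}.
\]
For trading, these calls are needed before the first position is taken.
\end{theorem}

These markets satisfy Assumption~\ref{ass:moments} with $\Lambda=1$. The algorithm may call the generator at arbitrary histories of its choice. Together with Theorem~\ref{thm:upper}, this gives our main conclusion.

\begin{corollary}[Complexity of mean--variance portfolio choice]\label{cor:main}
Let $2\le\kappa\le H$, $1\le\Lambda\le H$, $\eps\le\eps_0$ and $H\ge C\ell^2$. For each task, the logarithm of the optimal worst-case expected number of calls is within absolute constant factors of
\[
\big(\log\kappa+\log\log(1/\eps)\big)\log H+\log(1/\eps).
\]
\end{corollary}

The construction rests on one observation. Call a period \emph{fair} if it reveals a uniform return in $\{\pm1\}$ and an independent uniform \emph{factor}. In a fair period, \eqref{eq:bellman} gives
\begin{equation}\label{eq:means}
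L_h=\begin{cases}
\E_hL_{h+1}&\text{if $L_{h+1}$ does not depend on the new return},\\[2pt]
\big(\E_hL_{h+1}^{-1}\big)^{-1}&\text{if $L_{h+1}$ does not depend on the new factor}.
\end{cases}
\end{equation}
Risk that cannot be hedged is averaged arithmetically, and risk that can be hedged is averaged harmonically. We hide which case holds by spreading the risk over many periods. The following notion of hardness, adapted from \cite{GLSS}, lets us repeat the construction.

\begin{definition}
A \emph{table} on a finite set $I$ is a pair of distributions $(\mathcal D_0,\mathcal D_1)$ on $\{0,1\}^I$. An \emph{emulator} is a randomized procedure that answers adaptive queries $i\in I$ and may at some point read a hidden bit $b$. For each $b$, its answers must have the same law as those of an array drawn from $\mathcal D_b$. Let $Q$ count the queries up to and including the one at which $b$ is read, or all queries if $b$ is never read. The table is \emph{$N$-hard} if some emulator satisfies $\P(b\text{ is read})\le\E Q/N$ against every querying algorithm.
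\end{definition}

The \emph{composition} of a table on $I$ with a table $(\mathcal D_0',\mathcal D_1')$ on $J$ is a table on $I\times J$. To sample it, draw $y\sim\mathcal D_b$, and then draw each row $i\in I$ independently from $\mathcal D'_{y_i}$.

\begin{lemma}\label{lem:compose}
The composition of an $N$-hard table with an $N'$-hard table is $NN'$-hard.
\end{lemma}

\begin{proof}
Run an independent inner emulator for each row. When the emulator of row $i$ reads its bit, obtain that bit by querying $i$ from the outer emulator. The answers have the correct law: first replace the outer emulator by a true array $y$, and then, given $y$, replace each inner emulator by a true row.

Let $Q_i$ count the queries to row $i$ up to the moment when that row reads its bit or $b$ is read, whichever comes first. Let $E_i$ be the event that row $i$ reads its bit by that moment. Until then, the rest of the system acts as a querying algorithm for row $i$, so $\P(E_i)\le\E Q_i/N'$. Hence
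\[
\P(b\text{ is read})\le\frac1N\sum_i\P(E_i)\le\frac{\sum_i\E Q_i}{NN'}\le\frac{\E Q}{NN'}.\qedhere
\]
\end{proof}

We now define the \emph{walk table} on $(\{\pm1\}^2)^m\times[M]$. Attach an independent uniform sign $s(\cdot)$ to every word of length less than $m$ over the alphabet $\{\pm1\}^2$. For a word $v=((r_t,e_t))_{t\le m}$, let $v_{<t}$ be its prefix of length $t-1$, and put
\[
S^0(v)=\sum_{t=1}^m s(v_{<t})\,r_t,\qquad S^1(v)=\sum_{t=1}^m s(v_{<t})\,e_t .
\]
Let $\phi(x)=\min\{1,\max\{0,\frac12+x/\sqrt m\}\}$. Under $\mathcal D_b$, given the signs, the entries $(v,i)$ are independent Bernoulli variables with means $\phi(S^b(v))$.

\begin{lemma}\label{lem:walk}
The walk table is $(m^{1/4}/3)$-hard, for every $M$.
\end{lemma}

\begin{proof}
The emulator keeps two systems of signs, $s^0$ for $S^0$ and $s^1$ for $S^1$, and samples them when first needed. Suppose that a queried word is the first to pass through a prefix, and leaves it by the letter $(r,e)$. Draw a uniform sign $\omega$, and set $s^0=\omega r$ and $s^1=\omega e$ at this prefix. Each system then consists of independent uniform signs, and the two walks have the same increment on the edge just used.

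For a new entry $(v,i)$, draw a uniform $U$ and compute $1\{U<\phi(S^0(v))\}$ and $1\{U<\phi(S^1(v))\}$. If they agree, return their common value. Otherwise read $b$ and return the value for that $b$. Repeated queries receive the stored answer. For each $b$, the answers have the correct law.

The increments of the two walks can differ only on an edge that was not the first one used from its prefix. Each query adds at most one such edge, at the point where it leaves the explored tree. At the $n$th query we therefore have $|S^0(v)-S^1(v)|\le2n$, and the conditional probability of reading $b$ is at most $2n/\sqrt m$. With $q=m^{1/4}$,
\[
\P(b\text{ is read})\le\P(Q>q)+\frac{2q}{\sqrt m}\sum_{n\le q}\P(Q\ge n)\le\frac{3\,\E Q}{q}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The markets.} Let $\mathcal T_0$ be the table with a single entry, equal to $b$. Let $\mathcal T_{j+1}$ be the composition of the walk table with $\mathcal T_j$. Put $\beta=\eps^{1/8}$, and consider the table on $[M]$ with independent Bernoulli$(\beta b)$ entries. It is $1/\beta$-hard, since an emulator needs $b$ with probability only $\beta$ per query. Let $\mathcal T$ be its composition with $\mathcal T_k$, where $k$ is chosen below. By Lemmas~\ref{lem:compose} and~\ref{lem:walk}, $\mathcal T$ is $N_\star$-hard with
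\[
N_\star=\eps^{-1/8}(m^{1/4}/3)^k .
\]

An array defines a market whose first periods are fair and reveal a uniformly random index, one coordinate at a time. A letter $(r_t,e_t)$ is a period with return $r_t$ and factor $e_t$. A coordinate in $[M]$ is the factor of a period whose return does not enter the index. Once the index is complete, there is one betting period. Its return in $\{\pm1\}$ has mean $0$ if the indexed entry is $1$, and mean $\sqrt{1-1/\kappa}$ if the entry is $0$. All later periods are fair.

Just before the bet, $L$ equals $1$ or $1/\kappa$, respectively. In a fair period $\E_hG(\theta)^2\ge1$, so $L_h\ge\min L_{h+1}$. Thus Assumption~\ref{ass:sharpe} holds for every array. Each generator call can be answered with at most one query to the array.

\emph{Their values.} We claim that, as $M\to\infty$, the value $L_0$ of the market drawn from $\mathcal T_j$ with bit $b$ converges in probability to a constant $a_{j,b}$. For $j=0$ this holds with $a_{0,0}=1/\kappa$ and $a_{0,1}=1$. Assume the claim for $j$, and put
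\[
V(x)=a_{j,0}+(a_{j,1}-a_{j,0})\phi(x).
\]
In $\mathcal T_{j+1}$, the value after a word $v$ is an average of $M$ bounded, conditionally independent values. It therefore converges in probability to $V(S^b(v))$. The value at the root is a continuous function of these $4^m$ positive numbers, because \eqref{eq:bellman} is monotone and homogeneous. So we may replace them by their limits.

After this replacement, backward induction shows that the value at a prefix depends only on its length and on the current position of $S^b$. The next increment of $S^b$ is a uniform sign, determined by the return if $b=0$ and by the factor if $b=1$. By \eqref{eq:means}, the claim holds with
\[
a_{j+1,0}=\big(\E V(S)^{-1}\big)^{-1},\qquad a_{j+1,1}=\E V(S),
\]
where $S$ is a sum of $m$ independent uniform signs.

\emph{Separation.} Let $\alpha_j=a_{j,1}/a_{j,0}-1$. Since $\E S^4\le3m^2$, the Paley--Zygmund inequality gives $\P(S^2\ge m/4)\ge3/16$. So $\phi(S)$ takes each of the values $0$ and $1$ with probability at least $3/32$. With an independent copy $S'$,
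\[
\alpha_{j+1}=\frac12\,\E\frac{(V(S)-V(S'))^2}{V(S)V(S')}\ge\Big(\frac3{32}\Big)^2\frac{\alpha_j^2}{1+\alpha_j}\ge\frac{\min\{\alpha_j,\alpha_j^2\}}{256}.
\]
We have $\alpha_0=\kappa-1$. With $k_1=\lfloor\log_{256}(\kappa-1)\rfloor$, it follows that $\alpha_{k_1+i}\ge256^{1-2^i}$ for all $i\ge0$. Let $k_2$ be the largest integer with $256^{-2^{k_2}}\ge\eps^{1/8}$, and set $k=k_1+k_2$. For small $\eps_0$ we have $c\ell\le k\le C\ell$. The limiting values for $\mathcal T$ are $a_0=a_{k,0}$ and $a_1=a_0(1+\beta\alpha_k)$, so
\[
a_1/a_0\ge1+\eps^{1/4}.
\]
Take $m=\lfloor(H-3)/k\rfloor-1$, so that the market fits within $H-1$ periods. If $H\ge C\ell^2$ with $C$ large, then $m\ge\sqrt H$ and $N_\star\ge\eps^{-1/8}H^{k/16}$.

\emph{Recovering the bit.} Let $b$ be uniform and $M$ large. A valuation algorithm identifies $b$ with probability at least $0.7$, by comparing its estimate with $\bar a=\sqrt{a_0a_1}$.

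For trading, put one more fair period in front. After the return $+1$, continue with the market just constructed, and call its value $a$. After the return $-1$, continue with a single known bet of value $\bar a$. The best loss attainable after a first position $u$ is
\[
\tfrac12a(1-u)^2+\tfrac12\bar a(1+u)^2\ge L_0\big(1+(u-u^\star)^2\big),\qquad u^\star=\frac{a-\bar a}{a+\bar a}.
\]
With probability tending to one as $M\to\infty$, $u^\star$ has sign $2b-1$ and $|u^\star|\ge\eps^{1/4}/6$. An $\eps$-optimal strategy then fails to match this sign with probability at most $36\sqrt\eps\le1/4$. So its first position also identifies $b$ with probability at least $0.7$.

Finally, run the algorithm against the emulator. Nothing depends on $b$ until it is read, so the success probability is at most $\frac12+\frac12\P(b\text{ is read})$. Hence $\E Q\ge0.4N_\star$, and some array requires at least this many calls in expectation.
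\end{proof}

The ability to restart the generator at a given history is essential for Theorem~\ref{thm:upper}, as a birthday argument shows.

\begin{proposition}[Whole paths do not suffice]\label{prop:static}
For $d=\Lambda=1$, $\kappa=2$ and $\eps=1/4$, valuation from $n$ independent whole paths requires $n\ge2^{(H-1)/2}$.
\end{proposition}

\begin{proof}
Let the first $H-1$ returns be independent uniform signs. In one market the last return is also a uniform sign, so $L_0=1$. In another it has mean $\pm1/\sqrt2$, with a sign drawn once and independently for each history, so $L_0=1/2$. The two samples can be coupled to agree unless two paths share their first $H-1$ returns. This has probability at most $n^22^{-H}$, whereas valuation requires a total variation distance of at least $1/2$.
\end{proof}

\subsection{Learned Generators}

So far the loss has been computed under the law of the generator. Now let $\hat\mu$ be the path law of a learned generator, let $\mu$ be that of the true market, and put $\tau={\rm TV}(\mu,\hat\mu)$.

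\begin{proposition}[Performance in the true market]\label{prop:transfer}
Suppose that both markets satisfy Assumptions~\ref{ass:sharpe} and~\ref{ass:moments}, that $\|R_h\|^2\le\Lambda$, and that $\eps\le1/(4\kappa)$. Trade with the rule of Theorem~\ref{thm:upper}, computed from $\hat\mu$, and stop trading once $|W_h|>\tau^{-1/4}$. Then
\[
\E_\mu(1-Y)^2\le(1+\eps)L_0^\mu+C\tau^{c},
\]
where $L^\mu_0$ is the optimal loss in the true market, and $c,C>0$ depend only on $\kappa$ and $\Lambda$.
\end{proposition}

Under these hypotheses, a bound on $\tau$, such as those given for \textsc{AD-Seq} in \cite[Section 4]{CCHX}, becomes a guarantee for the whole procedure from data to trades. The proof is in Appendix~\ref{app}.

\subsection{Example: Power Utility with Constraints}

Fix a risk aversion $\gamma>1$ and put $p=1-\gamma$. Let $\theta$ now be the vector of portfolio weights, restricted to a closed convex set $\Theta\ni0$ such as $[0,1]$. Maximizing power utility means minimizing $\E W_H^p$, where $W_H$ is the product of the growth factors $G(\theta)$. We define $L$, $L^\pi$, $f_h^\pi$ and the two tasks as before, with $G^p$ in place of $G^2$ and $\theta\in\Theta$. A projection onto $\Theta$ counts as one operation.

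\begin{theorem}[Power utility]\label{thm:power}
Suppose that $L\ge1/\kappa$, and that $G(\theta)\in[1/2,2]$ and $d,\|\theta\|,\|R_h\|\le\Lambda$ for all $\theta\in\Theta$. Then trading and valuation have expected cost at most
\[
(H\kappa\Lambda)^{C\log\log(\kappa/\eps)}\eps^{-C}.
\]
Conversely, let $d=\Lambda=1$, $\kappa=2$ and $\Theta=[-1/2,1/2]$. If $\eps\le\eps_0$ and $H\ge C\ell^2$, valuation needs at least $cH^{c\log\log(1/\eps)}\eps^{-1/8}$ calls. The constants depend only on $\gamma$.
\end{theorem}

\begin{proof}
Use the notation from the proof of Theorem~\ref{thm:square}, with $L^\pi\le KL$ and $K\le\kappa$. Put $q=1-1/\gamma$. The first-order condition on $\Theta$ gives $\E_h[L^\pi_{h+1}\hat G^{p-1}G^\star]\le\hat f$. By H\"older's inequality,
\[
\E_h\big[L_{h+1}\rho_{h+1}^q\hat G^p\big]
=\E_h\big[(L_{h+1}^\pi\hat G^{p-1}G^\star)^q(L_{h+1}(G^\star)^p)^{1-q}\big]\le\hat f^qL_h^{1-q}.
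\]
Take $\psi(r)=r^q-qK^{q-1}r$, which increases on $[0,K]$, and let $\Phi=L\psi(\rho)$. As in \eqref{eq:super}, we get $\E_h[\Phi_{h+1}\hat G^p]\le\Phi_h$. Also $\psi(1)\ge1-q$, and $\psi'(r)\le(1-q)(K-r)$ on $[1,K]$. Hence
\[
\psi(K)/\psi(1)\le\min\big\{K^q,\;1+(K-1)^2/2\big\}.
\]

Suppose that $\pi'$ has expected excess at most $\delta$ in $f_h^\pi$. Strong convexity of $x^p$ on $[1/2,2]$ gives $\E_\theta\E_h(G(\theta)-\hat G)^2\le C\kappa\delta$. Since $1/(\gamma\kappa)\le\Phi\le\kappa$, it follows that $\E_\theta\E_h[\Phi_{h+1}G(\theta)^p]\le(1+C\kappa^3\sqrt\delta)\Phi_h$. We implement such a rule by \eqref{eq:sgd} and Lemma~\ref{lem:split} with $g=G^p$. The gradient estimate is $p\,\hat v\,G^{p-1}R$.

Thus, for any $\zeta\in(0,1)$, one level multiplies the cost by at most $(H\kappa\Lambda)^C\zeta^{-4}$ and replaces $t=\log K$ by at most
\[
\zeta+\min\{qt,\;(e^t-1)^2/2\}.
\]
While $t>1/4$, take $\zeta=1/(8\gamma)$, which shrinks $t$ by the factor $1-1/(2\gamma)$. From the bound $t=1/4$ onwards, take $\zeta=t^2$, which gives the new bound $t^{3/2}$. We reach $t\le\eps/4$ within $C\log\log(\kappa/\eps)$ levels. The factors $\zeta^{-4}$ in the second phase have product at most $\eps^{-C}$. Valuation follows by averaging, as before.

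For the lower bound, repeat the proof of Theorem~\ref{thm:lower}, choosing the mean of the bet so that $a_{0,0}\in[1/2,1)$. Jensen's inequality gives $\E_hG^p\ge1$ in fair periods. So all values lie in $[1/2,1]$, and the first case of \eqref{eq:means} is unchanged. In the second case, the unconstrained optimum has $G$ proportional to $L_{h+1}^{1/\gamma}$. It is feasible, since $|\theta|\le1/3$, and it gives $L_h=(\E_hL_{h+1}^{1/\gamma})^\gamma$. Hence $a_{j+1,0}=(\E V(S)^{1/\gamma})^\gamma$. Strong convexity of $x^\gamma$ on $[1/2,1]$ yields $\alpha_{j+1}\ge c\alpha_j^2$. So $\alpha_k\ge\eps^{1/8}$ for some $k$ of order $\log\log(1/\eps)$, and the rest of the argument applies unchanged.
\end{proof}

\subsection{Example: Linear--Quadratic Control}

Consider a controlled state $w_h\in\R^{d'}$ and controls $u_h\in\R^d$, with dynamics and loss
\[
w_{h+1}=\bA_{h+1}w_h+\bB_{h+1}u_h,\qquad
J=\E\Big[\sum_{h\le H}w_h^\top\bC_hw_h+\lambda\sum_{h<H}\|u_h\|^2\Big].
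\]
The matrices $\bA_h$, $\bB_h$ and $\bC_h\succeq0$ are arbitrary functions of the history, returned with each call. We normalize $\lambda=1$. For example, mean--variance hedging with quadratic transaction costs has this form, with $w$ consisting of wealth, holdings and a constant coordinate. Let $L_h$ be the matrix of the optimal loss from time $h$, and let $L_h^0$ be that of the zero control.

\begin{theorem}[Linear--quadratic control]\label{thm:lq}
Suppose that $d,d'\le\Lambda$ and
\[
\Lambda^{-1}I\preceq L_h\preceq L_h^0\preceq\Lambda I,\qquad
\E_h\big(\|\bA_{h+1}\|^2+\|\bB_{h+1}\|^2\big)^2\le\Lambda^2 .
\]
Then some randomized linear feedback rule has loss within a factor $1+\eps$ of the optimum from every history and state. Each of its decisions has expected cost at most $\exp\big(C\log^4(H\Lambda/\eps)\big)$.
\end{theorem}

The lower bound on $L_h$ holds whenever the loss includes a ridge term, $\bC_h\succeq\Lambda^{-1}I$. We do not claim that the exponent $4$ is sharp. The proof of Theorem~\ref{thm:square} does not extend to matrices, because $\psi$ is not operator monotone. In Appendix~\ref{app} we prove a local squaring law instead, and lower $\lambda$ gradually from a large value.

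\appendix
\section{Omitted Proofs in Section~\ref{sec:main}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Given $g$, the count $\nu=\lfloor g+U\rfloor$ has mean $g$ and satisfies $\E[\nu(\nu-1)]\le g^2$. Unbiasedness follows by backward induction. Write $t=\tr v(\xi)$, and use primes for quantities at $\xi'$. Then $\E[gt']\le t$ and $Nt\ge1$.

Suppose that a function $F$ satisfies $F\le at+\E[gF']$ for a constant $a\ge0$. Backward induction gives $F\le(H+1-h)at\le2HNa$. The expected cost is such a function, with $a=NT$. So is $F=\E(\tr\hat v)^2$, with $a=3N^4$, because
\[
F\le\E\big[(\tr p)^2+2(\tr p)gt'+g^2t'^2+gF'\big]\le2Nt+N^3+\E[gF'].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
We first bound the tail of the shortfall, by the stopping argument familiar from Gehring's lemma. In either market, consider a rule with $\|\theta\|\le\kappa$ and $L^\pi\le(1+\eps)L$. The optimal rule is one such rule, by the bound on $\hat\theta$ in the proof of Theorem~\ref{thm:upper}. We have $|G|\le D:=1+\kappa\sqrt\Lambda$.

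Start at any history with $W=1$, and let $W^\star$ be the optimal shortfall. Proposition~\ref{prop:classical} gives $\E W_H^\star=L_h$ and $\E(W_H-W_H^\star)^2\le\eps L_h\le L_h^2/4$. Hence $\E W_H\ge1/(2\kappa)$.

The process $L^\pi W^2$ is a martingale, and $1/\kappa\le L^\pi\le2$. Let $A=8\kappa^{3/2}$ and $E=\{\max|W|>A\}$. Doob's inequality gives $\P(E)\le2\kappa/A^2$, and then Cauchy--Schwarz gives $\E[|W_H|;E]\le1/(4\kappa)$. Therefore
\[
\E[W_H^2;E^c]\ge\big(\E[|W_H|;E^c]\big)^2\ge\frac1{16\kappa^2}\ge\frac{\E W_H^2}{32\kappa^2}.
\]
Apply this at the successive times when $|W|$ has grown by a factor larger than $A$, and hence at most $AD$. We obtain
\[
\E\big[W_H^2;\max|W|>(AD)^i\big]\le2\big(1-1/(32\kappa^2)\big)^i .
\]

Let $\sigma$ be the first time at which $|W|>\tau^{-1/4}$. Stopping at $\sigma$ increases the expected loss by at most
\[
\E[W_\sigma^2;\sigma\le H]\le\kappa\,\E[W_H^2;\sigma\le H]\le C\tau^c .
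\]
The stopped loss is at most $D^2\tau^{-1/2}$, and it is a function of the path and of independent randomness. So its expectations in the two markets differ by at most $D^2\sqrt\tau$. For the computed rule, these two facts give $\E_\mu(1-Y)^2\le(1+\eps)L_0^{\hat\mu}+C\tau^c$. For the optimal rule of $\mu$, they give $L_0^{\hat\mu}\le L_0^\mu+C\tau^c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lq}]
Put $s=\lceil\log_2(H+2)\rceil$, $\bar\eta=1/(16s^2)$ and $\lambda_0=H\Lambda^5/\bar\eta$. We vary $\lambda$ in $[1,\lambda_0]$. The bounds $\Lambda^{-1}I\preceq L\preceq\Lambda I$ hold for all these values. A rule now draws a matrix $\theta$ and plays $u=\theta w$. With $G(\theta)=\bA_{h+1}+\bB_{h+1}\theta$, its loss matrix satisfies $L_H^\pi=\bC_H$ and
\[
L_h^\pi=\bC_h+\E_{\theta\sim\pi}F(\theta),\qquad
F(\theta)=\lambda\theta^\top\theta+\E_h\big[G(\theta)^\top L_{h+1}^\pi G(\theta)\big].
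\]
Let $P_h=\lambda I+\E_h[\bB_{h+1}^\top L^\pi_{h+1}\bB_{h+1}]$ and $\hat\theta=-P_h^{-1}\E_h[\bB_{h+1}^\top L_{h+1}^\pi\bA_{h+1}]$. Then
\begin{equation}\label{eq:lqsq}
F(\theta)-F(\hat\theta)=(\theta-\hat\theta)^\top P_h(\theta-\hat\theta).
\end{equation}
Let $\hat\pi$ be the rule that plays $\hat\theta$. We say that $\pi$ has gap at most $\eta$ if $L\succeq(1-\eta)L^\pi$. In the first two steps, assume this for some $\eta\le\bar\eta$. In particular, $L^\pi\preceq2L$.

\emph{Step 1: a local squaring law.} We show that
\begin{equation}\label{eq:local}
L^{\hat\pi}\preceq(1+4s^2\eta^2)L\preceq(1+\eta/4)L .
\end{equation}
Put $\Delta_h=L_h^\pi-\bC_h-F(\hat\theta)\succeq0$ and $\Delta_H=0$. On trajectories of states and controls, consider the quadratic forms $J$, $E=\E\sum_hw_h^\top\Delta_hw_h$ and $\tilde J=J+E$. By construction, $\hat\pi$ is optimal for $\tilde J$, with value matrix $L^\pi$. A trajectory that follows $\hat\pi$ from a state $w$ at time $h$ has
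\begin{equation}\label{eq:carleson}
E=w^\top(L_h^\pi-L_h^{\hat\pi})w\le\eta\,w^\top L_h^\pi w .
\end{equation}

Fix a starting history, and label its time $0$. Any trajectory is a sum $T_0+\dots+T_H$ of the following pieces. The piece $T_0$ follows $\hat\pi$ from $w_0$. For $i\ge1$, the piece $T_i$ has state zero before time $i$, uses the control $u_{i-1}-\hat\theta w_{i-1}$ at time $i-1$, and follows $\hat\pi$ at all other times. Completing the square gives
\[
\tilde J=w_0^\top L_0^\pi w_0+\sum_{h<H}\E\big[(u_h-\hat\theta w_h)^\top P_h(u_h-\hat\theta w_h)\big].
\]
So the pieces are orthogonal for $\tilde J$.

For a dyadic interval $I\subset\{0,\dots,H\}$, let $T_I=\sum_{i\in I}T_i$, with states $w^I$. Each set $\{0,\dots,h\}$ is a disjoint union of at most $s$ such intervals, and each index lies in at most $s$ of them. The trajectory $T_I$ follows $\hat\pi$ from time $\max I$ onwards. By Cauchy--Schwarz and \eqref{eq:carleson},
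\[
E\le s\sum_I\E\sum_{h\ge\max I}(w^I_h)^\top\Delta_hw^I_h\le s\eta\sum_I\tilde J(T_I)\le s^2\eta\,\tilde J .
\]
Thus $E\le2s^2\eta J$ on every trajectory.

Let $\hat T$ and $T^\star$ minimize $\tilde J$ and $J$ from the same state $w$, and put $Z=\hat T-T^\star$. In terms of the associated bilinear forms, optimality gives $\tilde J(\hat T,Z)=J(T^\star,Z)=0$. Hence
\[
J(Z)^2=E(\hat T,Z)^2\le E(\hat T)E(Z)\le\big(2\eta\,w^\top L_0w\big)\big(2s^2\eta J(Z)\big).
\]
Since $J(\hat T)=J(T^\star)+J(Z)$, this proves \eqref{eq:local}.

\emph{Step 2: simulation.} We have $\|\hat\theta\|\le\Lambda^2$, and we restrict all rules to this ball. Apply Lemma~\ref{lem:split} to states $\xi=(\bx,M)$, where $M$ is a $d'\times d'$ matrix with $\|M\|=1$. Draw $\theta\sim\pi$ and the next history, and set
\[
p=M^\top(\bC_h+\lambda\theta^\top\theta)M,\qquad g=\|G(\theta)M\|^2,\qquad M'=G(\theta)M/\sqrt g .
\]
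At time $H$ take $\theta=0$ and $g=0$. If $g=0$, then $M'$ is not needed. Here $v=M^\top L^\pi M$, and the hypotheses hold with $N\le(2H\Lambda)^C$. Starting from $M=I/\sqrt{d'}$ gives an unbiased estimate $\hat L=d'\hat v$ of $L^\pi$.

Now apply \eqref{eq:sgd} to $\tr F$, with gradient estimate $2\lambda\theta+2\bB_{h+1}^\top\hat L\,G(\theta)$. By \eqref{eq:lqsq}, this produces a rule $\pi'$ with $\E\|\theta-\hat\theta\|^2\le\delta$, at $(2H\Lambda/\delta)^C$ times the cost of $\pi$. In the recursion for $L^{\hat\pi}$, replacing $\hat\theta$ by this $\theta$ raises the square root of the expected loss from a unit state by at most $\sqrt{(\lambda+2\Lambda^2)\delta}$, by Minkowski's inequality. Since $L^{\hat\pi}\succeq\Lambda^{-1}I$, backward induction gives
\[
L^{\pi'}\preceq\Big(1+\sqrt{\Lambda(\lambda+2\Lambda^2)\delta}\Big)^{2H}L^{\hat\pi}.
\]
Choose $\delta=(\eta/(2H\Lambda))^C$, so that this factor is at most $1+\eta/4$. By \eqref{eq:local}, $\pi'$ has gap at most $\eta/2$.

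\emph{Step 3: lowering the penalty.} At $\lambda=\lambda_0$, the zero rule has $\Delta_h\preceq(\Lambda^4/\lambda_0)I\preceq(\bar\eta/H)L_h^0$. Backward induction gives $L\succeq(1-\bar\eta/H)^HL^0$, so its gap is at most $\bar\eta$.

We alternate two operations. First, Step 2 reduces the gap to $\bar\eta/2$. Then we replace $\lambda$ by $\max\{1,(1-\bar\eta/2)\lambda\}$. This does not increase $L^\pi$, and the new $L$ is at least $1-\bar\eta/2$ times the old one. So the gap is again at most $\bar\eta$. After $O(s^2\log\lambda_0)$ rounds we reach $\lambda=1$, and $O(\log(1/\eps))$ further uses of Step 2 give a gap of at most $\eps/2$. In total there are $O(\log^3(H\Lambda/\eps))$ levels, and each multiplies the cost by at most $(H\Lambda/\eps)^C$.
\end{proof}

\end{document}
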